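# Kernel-Based Reinforcement Learning: Lower Bounds and Exact Regret Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider optimistic reinforcement learning with smoothing kernels and ask how far the guarantees of Domingues et al. (2021) can be extended. Their analysis assumes Lipschitz transitions. Model-free algorithms need only a Lipschitz $Q^*$ to reach the optimal regret $\widetilde O(K^{(d+1)/(d+2)})$ over $K$ episodes in covering dimension $d$. We show that under this weaker assumption Kernel-UCBVI has linear regret, already on an interval and with horizon five. It also has linear regret under Lipschitz transitions if its interpolation step is removed. The greedy variant does learn when only $Q^*$ is Lipschitz, and we determine its rate. With the Gaussian kernel and the best bandwidth, its worst-case exponent is $(D+1)/(D+2)$ with $D=d(3H+1)/4$, so the horizon $H$ enters the exponent. No kernel allowed by the original analysis does better. A rapidly decreasing kernel $g$ attains the optimal exponent in every metric space if and only if $\log(1/g)$ is finite and slowly varying.

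## 1. Introduction

An agent in a continuous environment rarely sees the same state twice, so it must learn about each state from its neighbors. Kernel-based reinforcement learning (KBRL; Ormoneit & Sen, 2002) does so by replacing the expectation in the Bellman equation with a weighted average of nearby transitions. Domingues et al. (2021) added an exploration bonus to this method. They proved a regret bound of $\widetilde O(H^3K^{2d/(2d+1)})$ for the resulting algorithm, Kernel-UCBVI, and for a cheaper variant, Greedy-Kernel-UCBVI.

Their result has three ingredients: Lipschitz transitions, a Lipschitz interpolation of the estimated values, and a kernel with Gaussian tails. The first two look like conveniences of the proof. The original KBRL has no interpolation, and the confidence intervals around $Q^*$ remain valid as soon as $Q^*$ is Lipschitz.

In this paper, we show that Kernel-UCBVI cannot do without either of the first two ingredients. The greedy variant can do without Lipschitz transitions, but the third ingredient then costs it a polynomial factor in $K$.

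**Related work.** The minimax lower bound $\Omega(K^{(d+1)/(d+2)})$ comes from contextual bandits (Slivkins, 2014). Song & Sun (2019) and Sinclair et al. (2019) match it up to logarithms by Q-learning, assuming only a Lipschitz $Q^*$. Dong et al. (2019) prove an analogous result for state aggregation. The model-based algorithm of Sinclair et al. (2023) assumes Lipschitz transitions.

For smoothing kernels, the most recent bound is due to Long et al. (2026). They keep all three ingredients and improve the dependence on $H$. Their exponent is $(d+d_{\mathcal X})/(d+d_{\mathcal X}+1)$, where $d_{\mathcal X}$ is the dimension of the state space. Maran et al. (2024) prove a lower bound that is exponential in $H$. It acts through the Lipschitz constant and leaves the exponent of $K$ unchanged. We know of no earlier lower bound for these kernel algorithms above the minimax rate.

We borrow three ideas:

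- Our upper bound adapts the error recursion of Jin et al. (2018) to the monotone greedy updates of Efroni et al. (2019).
- The total weight that one sample receives from all queries is the subject of a condition of Stone (1977). Devroye & Wagner (1980) bounded it for kernels in $\mathbb R^d$.
- Points that are close to many mutually distant points are known as hubs (Radovanović et al., 2010). Related configurations obstruct nearest-neighbor consistency in infinite dimension (Cérou & Guyader, 2006).

**Contributions.** **(1)** We construct two deterministic MDPs on an interval. Kernel-UCBVI has linear regret on one, and optimistic KBRL without interpolation has linear regret on the other (Theorem 1). **(2)** We identify a geometric quantity $\Lambda$ that governs the regret of Greedy-Kernel-UCBVI when only $Q^*$ is Lipschitz, with matching upper and lower bounds (Theorems 2 and 3). **(3)** We deduce exact worst-case exponents for the usual kernels, and we characterize the rapidly decreasing kernels that attain the optimal one (Corollary 1).

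## 2. Setting

**Notation.** The horizon $H$ is fixed. We write $a\lesssim b$ if $a\le Ab$ for a constant $A$ that depends only on $H$ and on the parameters $L,g,\beta,\kappa$ introduced below. We write $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$.

**Markov decision processes.** State-action pairs $u=(x,a)\in\mathcal X\times\mathcal A$ carry the metric $\rho=\rho_{\mathcal X}+\rho_{\mathcal A}$. At step $h\le H$, the MDP has a reward function $r_h$ with values in $[0,1]$ and a transition kernel $P_h$. The optimal value functions are $Q_h^*$ and $V_h^*$. Maxima over actions are assumed to be attained.

Let $\mathcal N(\epsilon)$ be the $\epsilon$-covering number of $\mathcal X\times\mathcal A$. The space has *covering dimension $d$* if $\mathcal N(\epsilon)=O(\epsilon^{-d})$ as $\epsilon\to0$. All our lower bounds use two *separated* actions: $\mathcal A=\{0,1\}$ with $\rho_{\mathcal A}(0,1)=\infty$, as in Example 1 of Domingues et al. (2021).

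**Learning problem.** Episode $k$ starts at an arbitrary state $x_1^k$. The agent follows a policy $\pi_k$, visits the pairs $u_h^k=(x_h^k,a_h^k)$, and receives the rewards $r_h^k$. Its regret is
$$\mathcal R(K)=\sum_{k=1}^K\big(V_1^*(x_1^k)-V_1^{\pi_k}(x_1^k)\big).$$

We compare two assumptions.

**Assumption 1 (Lipschitz model).** The rewards are Lipschitz, and the transition kernels are Lipschitz for the 1-Wasserstein distance.

**Assumption 2 (Lipschitz values).** Every $Q_h^*$ is $L$-Lipschitz, for a known $L\ge1$.

Domingues et al. (2021) work under Assumption 1, which implies Assumption 2 for a suitable $L$. If the rewards do not depend on the state, then neither does $Q_h^*$. With separated actions, Assumption 2 then holds whatever the transitions are.

## 3. Algorithms

### 3.1. Kernel Function

For a bandwidth $\sigma>0$, let $\psi(u,v)=g(\rho(u,v)/\sigma)$, with $g(\infty)=0$. We use the same notation for two states, with $\rho_{\mathcal X}$ in place of $\rho$. The following assumption holds throughout.

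**Assumption 3.** The function $g:[0,\infty)\to[0,1]$ is non-increasing and Lipschitz, with $g(0)=1$ and $g(1)>0$. It is rapidly decreasing: $z^mg(z)\to0$ as $z\to\infty$, for every $m$.

Up to normalization, this includes every kernel of Domingues et al. (2021), who require $g(z)=O(e^{-z^2/2})$.

### 3.2. Kernel Estimators and Optimism

Fix $\beta>0$. The generalized counts and the optimistic targets are
$$\mathbf C_h^k(u)=\beta+\sum_{s<k}\psi(u,u_h^s),\qquad \widetilde Q_h^k(u)=\sum_{s<k}\frac{\psi(u,u_h^s)}{\mathbf C_h^k(u)}\big(r_h^s+V_{h+1}^k(x_{h+1}^s)\big)+\mathtt B_h^k(u),$$
with $V_{H+1}^k=0$. We study three algorithms. Ties are broken arbitrarily.

- **Kernel-UCBVI** acts greedily with respect to the interpolation
$$Q_h^k(u)=\min_{s<k}\big[\widetilde Q_h^k(u_h^s)+L\rho(u,u_h^s)\big],$$
and sets $V_h^k(x)=\min\{H-h+1,\max_aQ_h^k(x,a)\}$.
- **Optimistic KBRL** is the same algorithm with $Q_h^k=\widetilde Q_h^k$.
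- **Greedy-Kernel-UCBVI** acts greedily with respect to $\widetilde Q_h^k$ and never recomputes an old target:
$$V_h^k(x)=\min\Big\{H-h+1,\ \min_{s<k}\big[\widetilde Q_h^s(u_h^s)+L\rho_{\mathcal X}(x,x_h^s)\big]\Big\}.\tag{1}$$

We allow any bonus that satisfies
$$\gamma_h^k+\frac{\alpha}{\sqrt{\mathbf C_h^k(u)}}\ \le\ \mathtt B_h^k(u)\ \le\ \gamma_h^k+\frac{\kappa\alpha}{\sqrt{\mathbf C_h^k(u)}},\tag{2}$$
where $\alpha\ge1$, $\kappa\ge1$ is a constant, and $\gamma_h^k\in[0,\gamma]$ does not depend on $u$.

The bonus analyzed by Domingues et al. (2021) has this form when the failure probability is $1/K$. For their bandwidth, $\alpha$ and $\gamma/\sigma$ are of order $\sqrt{\log K}$. The simplified bonus of their experiments also has this form, with $\alpha=1$ and $\gamma=0$.

A *tuning* chooses, for each $K$, a bandwidth and a bonus with $\sqrt{\log K}\le\alpha\le K^{o(1)}$ and $\gamma\le K^{o(1)}\sigma$. It may depend on the metric space.

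## 4. Theoretical Guarantees & Discussion

We begin with the two algorithms that plan from scratch in every episode.

**Theorem 1.** *Let $H\ge5$ and $\mathcal X=[0,4]$, with two separated actions. There are a constant $c>0$ and two deterministic MDPs $\mathcal M_1,\mathcal M_2$, depending only on $H,g,\beta,\kappa$, with the following properties. Both have state-independent rewards, so both satisfy Assumption 2. The MDP $\mathcal M_1$ also satisfies Assumption 1. Whenever*
$$\max\{\sigma,\ \gamma,\ \alpha^2/K\}\le c\qquad\text{and}\qquad g(1/\sigma)\le1/K,$$
*there are sequences of initial states for which:*

1. *Optimistic KBRL has $\mathcal R(K)\ge cK$ on $\mathcal M_1$;*
2. *Kernel-UCBVI has $\mathcal R(K)\ge cK$ on $\mathcal M_2$.*

Large bandwidths fail for the usual reason, which is bias.

**Proposition 1.** *There is a constant $c>0$ with the following property. Suppose that there are two separated actions, that two states are at distance $\epsilon\le\min\{\sigma,1\}$, and that $\alpha^2\le cK\epsilon^2$. Then each of the three algorithms has $\mathcal R(K)\ge cK\epsilon$ for some initial states, on a deterministic MDP that satisfies Assumptions 1 and 2.*

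A tuning can violate the conditions of Theorem 1 only with $\sigma\ge K^{-o(1)}$. Hence, in both cases of the theorem, every tuning has worst-case regret $K^{1-o(1)}$.

The regret of the greedy algorithm depends on two geometric quantities.

**Definition 1.** Let $f:\mathcal X\times\mathcal A\to[0,1]$. A finitely supported nonnegative measure $\mu$ is *admissible for $f$* if
$$\int\psi(u,u')\,\mathrm d\mu(u')\le f(u)\qquad\text{for all }u\in\operatorname{supp}\mu .$$
Let $\operatorname{cap}(f)$ be the supremum of the total masses of such measures. The *capacity* and the *influence* of the space at bandwidth $\sigma$ are
$$N=\operatorname{cap}(1),\qquad \Lambda=\sup_v\operatorname{cap}\big(\psi(\cdot,v)\big).$$

We have $1\le\Lambda\le N\le\mathcal N(\sigma/2)/g(1)$, since an admissible measure gives mass at most $1/g(1)$ to any set of diameter $\sigma$. The capacity acts as the number of state-action pairs. The influence measures how many later samples it takes to outweigh one earlier sample at $v$.

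**Theorem 2.** *Suppose that Assumption 2 holds and $K\ge2$. Let $z_K\ge1$ satisfy $g(z_K)\le1/K$. Use the bonus $Lz_K\sigma+\alpha/\sqrt{\mathbf C_h^k(u)}$, where $\alpha=A\sqrt{\log(K\mathcal N(\sigma/K))}$ and $A$ is a large enough constant. Then Greedy-Kernel-UCBVI satisfies*
$$\mathbb E\,\mathcal R(K)\ \lesssim\ Kz_K\sigma+\alpha(\log K)^H\sqrt{KN\Lambda^{H-1}} .$$

The factor $\Lambda^{H-1}$ is necessary on each individual space, apart from degenerate cases.

**Theorem 3.** *Let $H\ge2$. There is a constant $c>0$ with the following property. Let $\mathcal X$ be any metric space that contains $H+2$ points at mutual distances at least $2$, with two separated actions. Put*
$$\epsilon=\min\Big\{1,\ \alpha\sqrt{N\Lambda^{H-1}/K}\Big\}.$$
*Suppose that $\Lambda\ge1/c$, $\ \log K\le\alpha^2\le cK/N$, $\ \gamma\le c\epsilon$ and $g(1/\sigma)\le1/K$. Then there are an MDP with state-independent rewards and a sequence of initial states for which Greedy-Kernel-UCBVI has*
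$$\mathbb E\,\mathcal R(K)\ge cK\epsilon .$$

To state the consequences, fix a kernel and a space. Let $\mathcal R^{\sup}(K)$ be the largest expected regret of Greedy-Kernel-UCBVI over all initial states and all MDPs that satisfy Assumption 2. Define the *effective dimension* $D$ by
$$\inf_{\text{tunings}}\ \limsup_{K\to\infty}\frac{\log\mathcal R^{\sup}(K)}{\log K}=\frac{D+1}{D+2}.$$
The hard spaces are explicit. With $(\mathbf e_i)$ the standard basis, consider the compact set
$$\{0\}\ \cup\ \{i^{-1/d}\mathbf e_i:i\ge1\}\ \cup\ \{3\mathbf e_1,5\mathbf e_1,\dots,(2H+5)\mathbf e_1\}.$$
We call it $\mathcal S_1$ under the $\ell_1$ norm and $\mathcal S_2$ under the $\ell_2$ norm, in both cases with two separated actions. Both have covering dimension $d$.

**Corollary 1.** *Let $H\ge2$ and $d>0$. On spaces of covering dimension $d$, the following hold.*

*(a) For $g(z)=e^{-z^p/2}$ with $p\ge1$, we have $D\le d\,[1+(H-1)(1-2^{-p})]$, with equality on $\mathcal S_1$. For compactly supported $g$, we have $D\le dH$, with equality on $\mathcal S_1$.*

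*(b) For the Gaussian kernel on a subset of a Hilbert space, with two separated actions, we have $D\le d(H+1)/2$, with equality on $\mathcal S_2$.*

*(c) Every kernel with $g(z)=O(e^{-z^2/2})$ has $D\ge d(3H+1)/4$ on $\mathcal S_1$.*

*(d) On a doubling space, such as a bounded subset of $\mathbb R^d$, every kernel has $D\le d$.*

*(e) A kernel has $D\le d$ on all spaces if and only if $g>0$ and*
$$\lim_{z\to\infty}\frac{\log g(2z)}{\log g(z)}=1 .$$

The kernel $g(z)=\exp(-\log^2(1+z))$ satisfies the condition in (e).

**Remark 1.** Take the Gaussian kernel and the bandwidth $\sigma=K^{-1/(2d+1)}$ of Domingues et al. (2021). For $d\ge1$ and $H\ge4$, the greedy algorithm then has $\mathcal R^{\sup}(K)=\Omega(K)$ on $\mathcal S_1$.

**Comparison to lower bound for Lipschitz MDPs.** The minimax rate corresponds to $D=d$ for every fixed horizon. With the Gaussian kernel, the worst case is $D=d(3H+1)/4$, and the regret exponent tends to $1$ as $H$ grows. This happens on MDPs whose optimal values do not depend on the state.

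**Comparison to other upper bounds.** Parts (d) and (e) give the exponent $(d+1)/(d+2)$ with smoothing kernels, under Assumption 2 alone. For $d_{\mathcal X}>1$, this improves on the exponent of Long et al. (2026), which needs Assumption 1.

**Choice of kernel.** Light tails reduce bias, but they allow one sample to dominate many queries that barely see each other. Compactly supported kernels are the worst choice in this respect. The kernels that are optimal in every space have tails lighter than every polynomial and heavier than every stretched exponential.

**Model-free vs. model-based.** Domingues et al. (2021) observed a gap between their bound and those of Q-learning, and asked whether the algorithm or the analysis was responsible. Under Assumption 2, which is the assumption used for Q-learning, the algorithms are responsible. The greedy variant is also more robust than the algorithm it approximates: with the Gaussian kernel, it has regret $\widetilde O(K^{2/3})$ on $\mathcal M_2$.

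**Scope.** Our results do not contradict the theorems of Domingues et al. (2021). They also do not determine the exponent of unmodified Kernel-UCBVI under Assumption 1. The lower bounds concern the algorithms of Section 3, and they use initial states that change over time, as the protocol allows. We have not optimized the dependence of constants and logarithmic factors on $H$.

## 5. Proof Sketch

Complete proofs are in the appendix.

### 5.1. Stale samples

Suppose that many recorded transitions lead from a state $x$ to a state $y$. We stop visiting $y$, and then raise its estimated value with a few transitions to unexplored states. Full planning revises all the old transitions from $x$ upward at once. A state near $x$ inherits this value, although it never leads to $y$. The agent keeps returning to that state, and it takes $\Omega(K)$ visits to dilute the old samples.

### 5.2. Hubs

The greedy algorithm never revises a value upward, so this mechanism is unavailable. Instead, we place a hub at distance $z\sigma$ from $M$ spokes whose mutual distances are $2z\sigma$. For the Gaussian kernel, $g(2z)=1/M$ gives $g(z)=M^{-1/4}$. The spokes hardly see each other, but they all see the hub. Hence $m$ overestimated samples at the hub keep the spokes overestimated for about $mM^{3/4}$ visits. These visits supply the overestimated samples for the hub of the preceding step, and the factor compounds $H-1$ times.

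### 5.3. Bounding the regret

Conversely, one sample receives a total normalized weight of at most $\widetilde O(\Lambda)$ from all later visits. By monotonicity, its error never exceeds the error it had when it was collected. The cumulative excess error therefore grows by a factor of at most $\widetilde O(\Lambda)$ per step.

## 6. Conclusion

In this paper, we showed that Kernel-UCBVI needs both Lipschitz transitions and its interpolation step. When only $Q^*$ is Lipschitz, the regret of its greedy variant is governed by $\sqrt{KN\Lambda^{H-1}}$. Gaussian tails then put the horizon in the worst-case exponent, and a change of kernel removes it. It would be interesting to find the corresponding exponents for independent, identically distributed initial states.

## Appendix A. Preliminaries

The *weight* of the sample $u_h^s$ at a pair $u$ is $\psi(u,u_h^s)$. With separated actions, samples of the other action have weight zero. If $g(1/\sigma)\le1/K$, the samples at distance at least $1$ from $u$ have total weight at most $1$. We use both facts without further comment.

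**Lemma 1 (Inheritance).** *Let $\epsilon\in(0,1]$ and $A\ge1$. Let $T$ be the total weight at $u$ of a set of samples $s<k$ with $V_{h+1}^k(x_{h+1}^s)\ge\epsilon$. If $\mathbf C_h^k(u)\le A(T+\alpha^2/\epsilon^2)$, then $\widetilde Q_h^k(u)\ge\epsilon/(2A)$.*

*Proof.* All terms of $\widetilde Q_h^k(u)$ are nonnegative. If $T\ge\alpha^2/\epsilon^2$, the chosen samples contribute at least $\epsilon T/(2AT)$. Otherwise, the bonus is at least $\epsilon/\sqrt{2A}$. ∎

**Lemma 2 (Counting).** *Fix $h$ and $f:\mathcal X\times\mathcal A\to[0,1]$. For all $n,w>0$,*
$$\#\{k:\ \mathbf C_h^k(u_h^k)\le n,\ f(u_h^k)\ge w\}\le(8n+4)\operatorname{cap}(f)/w .$$
*Consequently, for $K\ge2$,*
$$\sum_{k\le K}\frac{f(u_h^k)}{\mathbf C_h^k(u_h^k)}\lesssim(1+\operatorname{cap}(f))\log^2K .$$

*Proof.* Let $J$ be the set in question. By symmetry of $\psi$, we have $\sum_{k,l\in J}\psi(u_h^k,u_h^l)\le(2n+1)|J|$. So at least half of the $k\in J$ satisfy $\sum_{l\in J}\psi(u_h^k,u_h^l)\le4n+2$. Put mass $w/(4n+2)$ at $u_h^k$ for each of these $k$. This measure is admissible for $f$, which proves the first claim.

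In the sum, the terms with $f(u_h^k)\le1/K$ contribute at most $1/\beta$. Split the others into $O(\log^2K)$ dyadic classes on which $f(u_h^k)\in[w,2w)$ and $\mathbf C_h^k(u_h^k)\in[n/2,n)$, with $n\ge\beta$. By the first claim, each class contributes $\lesssim\operatorname{cap}(f)$. ∎

## Appendix B. Linear Regret with Full Planning

### B.1. Construction

We take $H=5$. For a larger horizon, prepend steps that have no reward and leave the state unchanged.

The construction has three parameters: a gap $\Delta\le\min\{1,\beta^{-1/2}\}$, an integer $F$, and a slope $\lambda\ge4$. We will choose $F$ and $\lambda$ as functions of $\Delta$, and fix $\Delta$ last. Implied constants do not depend on these parameters. The constant $c$ of the theorem is small enough that $\gamma\le\Delta/10$ and $\lambda(\lambda+1)\sigma\le1$.

The reward is $\Delta a$ at steps 1 and 3, and zero at the other steps. Given a map $\phi:[0,1]\to[0,1]$, the next state is as follows, with linear interpolation on the two gaps.

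| Step | $x\in[0,1]$ | $x\in[2,3]$ | $x=4$ |
|---|---|---|---|
| 1 | $x$ | $x$ | $0$ if $a=0$; $4$ if $a=1$ |
| 2, 4, 5 | $\phi(x)$ | $x$ | $4$ |
| 3 | $x$ if $a=0$; $4$ if $a=1$ | $x-2$ | $4$ |

**The MDP $\mathcal M_1$.** Let $\phi(x)=\min\{\lambda x,1\}$, so that the transitions are $\lambda$-Lipschitz. Put $x_*=\sigma$ and $y_i=\lambda\sigma+i\sigma/F$ for $0\le i\le F$.

**The MDP $\mathcal M_2$.** For integers $n\ge3$, let
$$\phi(1/n)=\frac12,\qquad \phi\Big(\frac12+\frac1n\Big)=\frac12+\frac{n\bmod F}{2F},$$
and let $\phi=0$ elsewhere. Choose $x_*=1/n\le\sigma$ and put $y_0=1/2$. Choose $y_1,\dots,y_F\le1/2+\sigma$ of the form $1/2+1/n$, one for each residue modulo $F$.

In both MDPs, the following hold:

- $\phi(0)=0$, $x_*\le\sigma$, and $\phi(x_*)=y_0$.
- All $y_i$ lie in $[y_0,y_0+\sigma]\subset[0,1]$, and $y_0\ge\lambda\sigma/F$.
- For $i\ge1$, the state $\phi(y_i)$ is at distance at least $\lambda\sigma/F$ from $0$ and from every $\phi(y_j)$ with $j\ne i$.

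The initial states come in three phases. Phase 1 has $\lfloor K/3\rfloor$ episodes from $x_*$. Phase 2 has $\lceil\alpha^2\rceil$ episodes from $2+y_i$ for each $i=1,\dots,F$, for a total of $m=F\lceil\alpha^2\rceil$. Phase 3 consists of the remaining episodes, which start from $4$. The possible trajectories are these.

| Episodes | $x_1,\dots,x_5$ |
|---|---|
| Phase 1, $a_3=0$ (the set $J_1$) | $x_*,\ x_*,\ y_0,\ y_0,\ \phi(y_0)$ |
| Phase 1, $a_3=1$ | $x_*,\ x_*,\ y_0,\ 4,\ 4$ |
| Phase 2 (the set $J_2$) | $2+y_i,\ 2+y_i,\ 2+y_i,\ y_i,\ \phi(y_i)$ |
| Phase 3, $a_1=a_3=0$ (the set $J_3$) | $4,\ 0,\ 0,\ 0,\ 0$ |
| Phase 3, $a_1=0$, $a_3=1$ | $4,\ 0,\ 0,\ 4,\ 4$ |
| Phase 3, $a_1=1$ (the set $J_4$) | $4,\ 4,\ 4,\ 4,\ 4$ |

We treat Optimistic KBRL on $\mathcal M_1$ and Kernel-UCBVI on $\mathcal M_2$ together.

### B.2. Proof of Theorem 1

**Lemma 3.** *Let $J$ be a set of episodes that all visit the same states from step $h_0$ on. Suppose that every $k\in J$ satisfies two conditions:*

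1. *For each $h\ge h_0$, the earlier samples located at pairs other than $u_h^k$ have total weight at most $W$ at $u_h^k$.*
2. *$Q_{h_0}^k(u_{h_0}^k)\ge\Delta+\sum_{h\ge h_0}r_h^k$.*

*Then $|J|\lesssim(\alpha^2+W)/\Delta^2$.*

*Proof.* Let $k\in J$, and suppose that each $u_h^k$ with $h\ge h_0$ has already been used at least $n\ge1$ times at step $h$. At a visited pair, $Q_h^k\le\widetilde Q_h^k$. Since the MDP is deterministic,
$$Q_h^k(u_h^k)\le r_h^k+V_{h+1}^k(x_{h+1}^k)+\frac{5W}{n}+\gamma+\frac{\kappa\alpha}{\sqrt n}.$$
For $h<5$, we also have $V_{h+1}^k(x_{h+1}^k)\le Q_{h+1}^k(u_{h+1}^k)$. Summing over $h$ and using $\gamma\le\Delta/10$ gives
$$\Delta/2\le25W/n+5\kappa\alpha/\sqrt n .$$
This fails for some integer $n\asymp(\alpha^2+W)/\Delta^2$. So every episode of $J$ uses, at some step, a pair that has been used fewer than $n$ times. There are at most five steps and two pairs per step, so $|J|\le10n$. ∎

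**Few episodes are in $[0,1]$ at step 4.** At step 3, action 1 always pays $\Delta$. Writing $\mathbf C=\mathbf C_3^k(x,1)\ge\beta$, we have for every $x$
$$\widetilde Q_3^k(x,1)\ge\Delta(1-\beta/\mathbf C)+\alpha/\sqrt{\mathbf C}\ge\Delta ,$$
because $\Delta\sqrt\beta\le1$. Thus $Q_3^k(x,1)\ge\Delta$. An episode that plays action 0 at step 3 therefore has $Q_3^k(u_3^k)\ge\Delta$, and it collects no reward from that step on.

Lemma 3 with $h_0=3$ and $W=1$ gives $|J_1|\lesssim\alpha^2/\Delta^2$. Choose $F\asymp\Delta^{-2}$ large enough that $|J_1|\le m$. Lemma 3 then applies to $J_3$ with $W=2m+1$, and gives $|J_3|\lesssim m/\Delta^2$. Hence, for a constant $A$,
$$|J_1|+|J_2|+|J_3|\le AF^2\alpha^2 .$$
Choose $\lambda$ with $g(\lambda/F)\le1/(AF^2)$. At any pair, the samples of $J_1\cup J_2\cup J_3$ at distance at least $\lambda\sigma/F$ now have total weight at most $\alpha^2$.

**Values stay large throughout phase 3.** Fix an episode $k$ in phase 3. We go backward through the steps. At each step, we find a set $Z$ and an action $a$ such that $\widetilde Q_h^k(\cdot,a)\gtrsim1$ on $Z$.

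In $\mathcal M_2$, all other states visited at that step are at distance at least $1/2$ from $Z$. Since $L\ge1$ and $\widetilde Q_h^k\ge0$, the interpolation preserves the lower bound. So in both cases $Q_h^k(\cdot,a)\gtrsim1$ and $V_h^k\gtrsim1$ on $Z$. Each item below is an application of Lemma 1, using the preceding item.

- *Step 5.* Take $Z=\{\phi(y_1),\dots,\phi(y_F)\}$ and either action. The count is at most $\beta+\lceil\alpha^2\rceil+\alpha^2+1\lesssim\alpha^2$, so we can take $T=0$.
- *Step 4.* Take $Z=\{y_0,\dots,y_F\}$, and an action played at this step in at least half of the episodes of phase 2. Those samples have weight $T\ge g(1)m/2$. The count is at most $\beta+2m+\alpha^2+1\lesssim T$.
- *Step 3.* Take $Z=\{y_0\}$ and $a=0$. The samples of $J_1$ have weight $T=|J_1|$. The count is at most $\beta+T+\alpha^2+1$.
- *Step 2.* Take $Z=\{0,x_*\}$, and an action played at this step in at least half of the episodes of phase 1. Those samples have weight $T\ge g(1)\lfloor K/3\rfloor/2$. The count is at most $\beta+K\lesssim T$.
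- *Step 1.* Take $Z=\{4\}$ and $a=0$. All $T$ earlier samples at $(4,0)$ lead to $0$. The count is at most $\beta+T+1$.

We conclude that $Q_1^k(4,0)\ge c_1$, where $c_1>0$ does not depend on $\Delta$, $F$ or $\lambda$.

**Conclusion.** Fix $\Delta=\min\{c_1/3,1,\beta^{-1/2}\}$. An episode of $J_4$ has $Q_1^k(4,1)\ge3\Delta$ and collects at most $2\Delta$. Lemma 3 with $h_0=1$ and $W=1$ gives $|J_4|\lesssim\alpha^2/\Delta^2$. Every other episode of phase 3 loses $\Delta$ at step 1. For $c$ small enough,
$$\mathcal R(K)\ge\Delta\big(2K/3-m-|J_4|\big)\ge\Delta K/2 .\qquad∎$$

### B.3. Proof of Proposition 1

Let $\rho_{\mathcal X}(x_0,x_1)=\epsilon$. The state never changes, and only step $H$ is rewarded:
$$r_H(x,0)=\epsilon/2,\qquad r_H(x,1)=\min\{\epsilon,\rho_{\mathcal X}(x,x_0)\}.$$
The first $\lceil K/2\rceil$ episodes start at $x_1$, and the others start at $x_0$. Each wrong action at step $H$ costs $\epsilon/2$.

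If action 0 is played at step $H$ at least $K/4$ times in the first part, we are done. Otherwise, action 1 has at least $K/4$ samples with reward $\epsilon$. Consider the next $\lfloor g(1)K/24\rfloor$ episodes. For small $c$ we have $\beta\le g(1)K/24$, so at both states
$$\widetilde Q_H^k(\cdot,1)\ge\gamma_H^k+\epsilon\,\frac{g(1)K/4}{g(1)K/4+g(1)K/12}=\gamma_H^k+\frac{3\epsilon}{4}.$$
The same bound holds after interpolation.

After $n\ge1$ plays of action 0 at $x_0$, its estimate there is at most $\gamma_H^k+\epsilon/2+\kappa\alpha/\sqrt n$. So it is played in at most $1+16\kappa^2\alpha^2/\epsilon^2$ of these episodes. For small $c$, this is at most half of them. ∎

## Appendix C. Upper Bound for the Greedy Algorithm

We prove Theorem 2, writing $\gamma=Lz_K\sigma$.

**Concentration.** We use Lemma 2 of Domingues et al. (2021) in the following form. Let $w_s\in[0,1]$ be predictable, and let $\xi_s$ be martingale differences with $|\xi_s|\le H$. Then, with probability at least $1-\delta$, for all $t$,
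$$\Big|\sum_{s\le t}w_s\xi_s\Big|\le H\sqrt{2\Big(\beta+\sum_{s\le t}w_s\Big)\log\frac{\sqrt{1+t/\beta}}{\delta}} .$$
Apply this with $\xi_s=r_h^s+V_{h+1}^*(x_{h+1}^s)-Q_h^*(u_h^s)$ and $w_s=\psi(u,u_h^s)$, for every $h$ and every $u$ in a $(\sigma/K)$-covering. Take $\delta=1/(HK\mathcal N(\sigma/K))$. Moving $u$ by $\sigma/K$ changes both the sum and the count by $\lesssim1$, because $g$ is Lipschitz. Since all counts are at least $\beta$, the bound extends to all $u$, up to a constant factor.

For the bias, separate the samples according to whether they are within distance $z_K\sigma$ of $u$. This gives
$$\sum_{s<k}\psi(u,u_h^s)\,|Q_h^*(u_h^s)-Q_h^*(u)|\le\gamma\,\mathbf C_h^k(u)+H .$$
The regularization adds at most $\beta H$. So, if $A$ is large enough, then with probability at least $1-1/K$, for all $u,k,h$,
$$\Big|\sum_{s<k}\frac{\psi(u,u_h^s)}{\mathbf C_h^k(u)}\big(r_h^s+V_{h+1}^*(x_{h+1}^s)\big)-Q_h^*(u)\Big|\le\mathtt B_h^k(u).\tag{3}$$
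We work on this event.

**Optimism.** If $V_{h+1}^k\ge V_{h+1}^*$, then (3) gives $\widetilde Q_h^k\ge Q_h^*$, and hence $\widetilde Q_h^k(u_h^k)\ge V_h^*(x_h^k)$. The function $V_h^*$ is $L$-Lipschitz, so by (1) and induction on $k$ we have $V_h^k\ge V_h^*$ for all $k$ and $h$. Consequently,
$$\delta_h^k:=\widetilde Q_h^k(u_h^k)-Q_h^*(u_h^k)\ \ge\ V_h^*(x_h^k)-Q_h^*(u_h^k).\tag{4}$$

**Bounding the regret.** Put $\delta_{H+1}^k=0$. For $s<k$, equation (1) gives $(V_{h+1}^k-V_{h+1}^*)(x_{h+1}^s)\le\delta_{h+1}^s$. Write $\mathbf C=\mathbf C_h^k(u_h^k)$. For any $\epsilon>0$, we have $2\alpha/\sqrt{\mathbf C}\le\epsilon+\alpha^2/(\epsilon\mathbf C)$, so (3) yields
$$\delta_h^k\le2\gamma+\epsilon+\frac{\alpha^2}{\epsilon\,\mathbf C}+\sum_{s<k}\frac{\psi(u_h^k,u_h^s)}{\mathbf C}\,\delta_{h+1}^s .$$
Define
$$E_h=\sum_{k\le K}\big(\delta_h^k-(H-h+1)(2\gamma+\epsilon)\big)_+ .$$
The normalized weights sum to at most one. Sum the previous inequality over $k$, and apply Lemma 2 with $f=1$ and with $f=\psi(\cdot,u_h^s)$. We obtain
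$$E_h\lesssim\big(\alpha^2N/\epsilon+\Lambda E_{h+1}\big)\log^2K .$$
Since $E_{H+1}=0$, every $E_h$ is $\lesssim\alpha^2N\Lambda^{H-1}(\log K)^{2H}/\epsilon$.

The expected regret equals the expectation of $\sum_{k,h}\big[V_h^*(x_h^k)-Q_h^*(u_h^k)\big]$. By (4), and allowing for the failure of (3),
$$\mathbb E\,\mathcal R(K)\lesssim1+K(\gamma+\epsilon)+\alpha^2N\Lambda^{H-1}(\log K)^{2H}/\epsilon .$$
Optimizing over $\epsilon$ proves the theorem. ∎

## Appendix D. Lower Bound for the Greedy Algorithm

We prove Theorem 3. Implied constants do not depend on $c$, which is chosen last. The hypotheses give
$$\frac{\alpha^2N}{\epsilon^2}=\max\Big\{\alpha^2N,\ \frac{K}{\Lambda^{H-1}}\Big\}\le cK.\tag{5}$$

### D.1. Construction

Because the actions are separated, there are a state $v$ and two measures on $\mathcal X$, of masses at least $\Lambda/2$ and $N/4$, that are admissible for $\psi(\cdot,v)$ and for $1$, respectively. Restricting a measure preserves admissibility. Remove from the first measure its atom at $v$, whose mass is at most $1$.

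Every state is at distance less than $1$ from at most one of the $H+2$ given points. Group the atoms of each measure according to this point, with one more group for atoms near none of them. Keep only the heaviest group of each measure, and normalize. We obtain probability measures $\mu$ and $\nu$, with $v\notin\operatorname{supp}\mu$, such that
$$\int\psi(x,\cdot)\,\mathrm d\mu\le\frac{\psi(x,v)}{\bar\Lambda}\ \text{ on }\operatorname{supp}\mu,\qquad \int\psi(x,\cdot)\,\mathrm d\nu\le\frac1{\bar N}\ \text{ on }\operatorname{supp}\nu,\tag{6}$$
where $\Lambda\lesssim\bar\Lambda\le\Lambda$ and $\bar N\asymp N$.

At least $H-1$ of the given points are at distance at least $1$ from $v$ and from both supports. Call them $o,t_2,\dots,t_{H-1}$. These are the *auxiliary* states.

Let $\mu_h=\mu$ and $Z_h=\{v\}\cup\operatorname{supp}\mu$ for $h<H$. Let $\mu_H=\nu$ and $Z_H=\operatorname{supp}\nu$.

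The only reward is $r_1(x,a)=\Delta a$, with $\Delta$ fixed below. The transitions at step $h<H$ are as follows.

- From $v$, the next state is drawn from $\mu_{h+1}$. The one exception is that action 1 at step 1 leads to $o$.
- From $t_j$, the next state is $v$ if $h=j-1$, and $t_j$ otherwise.
- Every other state leads to $o$.

The episodes come in the following order.

1. A warm-up has $\lfloor K/8\rfloor$ episodes from $o$.
2. For $j=H-1,\dots,1$, phase $j$ has $m_j=\lceil K\bar\Lambda^{-j}\rceil$ episodes from $t_j$, where $t_1=v$.
3. Phase 0 consists of the remaining $m_0$ episodes, whose initial states are drawn independently from $\mu$.

For small $c$, we have $m_0\ge K/2$. Also, $m_{j-1}\le2\bar\Lambda m_j$ for every $j\ge1$.

At a step $h<H$, the hub $v$ is visited only in phase $h$. At any step $h$, the support of $\mu_h$ is visited only in phase $h-1$, which comes afterward. All other visits are to auxiliary states.

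### D.2. Concentration

For each episode $s$ of phase $h-1$, draw $Y_s\sim\mu_h$ in advance, and use it as $x_h^s$ whenever a draw from $\mu_h$ is needed. For $k$ in this phase, let $S_k=\sum_{s\ne k}\psi(Y_k,Y_s)$, where $s$ ranges over the same phase.

Given $Y_k$, this is a sum of independent variables in $[0,1]$. If its conditional mean is $\bar S$, then $\mathbb E[e^{S_k}\mid Y_k]\le e^{2\bar S}$. So $S_k\le2\bar S+\log(2K)$, except with probability $1/(2K)$. By (6) and a union bound, with probability at least $1/2$, for all $h$ and all $k$ in phase $h-1$,
$$S_k\le\begin{cases}4m_h\,\psi(Y_k,v)+\log(2K), & h<H,\\[2pt] 2m_{H-1}/\bar N+\log(2K)\ \lesssim\ \alpha^2/\epsilon^2, & h=H.\end{cases}\tag{7}$$
We work on this event.

### D.3. The overestimate reaches the first step

We claim that $V_h^k\gtrsim\epsilon$ on $Z_h$, for all $k$ and all $2\le h\le H$. The auxiliary states are at distance at least $1$ from $Z_h$. So by (1), it suffices to show that $\max_a\widetilde Q_h^k(x_h^k,a)\gtrsim\epsilon$ whenever $x_h^k\in Z_h$. We use backward induction on $h$.

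For $h=H$, the count is at most $\beta+1+S_k\lesssim\alpha^2/\epsilon^2$. Lemma 1 applies with $T=0$.

Now let $2\le h<H$. Every sample at $v$ leads into $Z_{h+1}$. For a given action, let $T$ be the weight of these samples at the current state $x=x_h^k$.

- If $x=v$, the count is at most $\beta+1+T$.
- If $x\in\operatorname{supp}\mu$, phase $h$ is over, so some action has at least $m_h/2$ samples at $v$. For that action, $T\ge m_h\psi(x,v)/2$. By (7), the count is at most $\beta+1+T+S_k\lesssim T+\alpha^2$.

In both cases, Lemma 1 completes the induction.

At step 1, the same argument applies to action 0. It gives a constant $c_1\in(0,1]$, independent of $c$ and $\Delta$, such that
$$\widetilde Q_1^k(x_1^k,0)\ge c_1\epsilon\tag{8}$$
throughout phase 1. The bound also holds throughout phase 0, provided that action 0 was played at least $m_1/2$ times at step 1 during phase 1. Set $\Delta=c_1\epsilon/4$.

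### D.4. The optimal action is rarely played

We first show that $V_2^k(o)\le\Delta$ after the warm-up. Split the warm-up into $H-1$ consecutive blocks of $\gtrsim K$ episodes, assigned to the steps $H,H-1,\dots,2$ in this order.

In the block for step $h$, some action is played $\gtrsim K$ times at that step. At the last of these plays, the target exceeds $V_{h+1}^k(o)$ by $\lesssim\gamma+\alpha/\sqrt K$. The values in (1) never increase with $k$. Hence, after the warm-up,
$$V_2^k(o)\lesssim\gamma+\alpha/\sqrt K\le(c+\sqrt c)\,\epsilon ,$$
where we used (5). For small $c$, both $V_2^k(o)$ and $\gamma$ are at most $\Delta$.

At step 1, all samples of action 1 located in $Z_1$ lead to $o$. So for $x\in Z_1$, with $\mathbf C=\mathbf C_1^k(x,1)$,
$$\widetilde Q_1^k(x,1)\le3\Delta+H/\mathbf C+\kappa\alpha/\sqrt{\mathbf C}.$$
Therefore, when (8) holds, action 1 can be played only if $\mathbf C\le n$, for some $n\asymp\alpha^2/\epsilon^2$.

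In phase 1, this happens at most $n+1$ times. By (5),
$$n+1\lesssim cK/N\le cK/\bar\Lambda\le c\,m_1 .$$
For small $c$, action 0 is thus played at least $m_1/2$ times in phase 1, and (8) holds in phase 0.

By Lemma 2 and (5), action 1 is then played at step 1 in at most $(8n+4)N\lesssim cK$ episodes of phase 0. For small $c$, at least $K/4$ episodes play action 0 there, and each loses $\Delta$. Hence $\mathbb E\,\mathcal R(K)\ge\Delta K/8$. The initial states were drawn independently of everything else, so some fixed sequence achieves this bound. ∎

## Appendix E. Exponents

### E.1. Upper bounds on the influence

**Lemma 4.**

1. *If $g(2z)>0$, then $\Lambda\le\sup_{t\le z}\dfrac{g(t)}{g(2t)}+g(z)N$.*
2. *If $\psi$ is positive semidefinite, then $\Lambda\le2\sqrt N$.*
3. *If every ball can be covered by $A$ balls of half its radius, then $\Lambda$ is bounded in terms of $A$ and $g$.*

*Proof.* Let $\mu$ be admissible for $\psi(\cdot,v)$. For $w>0$, the restriction of $\mu$ to $\{\psi(\cdot,v)\le w\}$, divided by $w$, is admissible for $1$. So this restriction has mass at most $wN$.

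1. The mass outside the ball of radius $z\sigma$ around $v$ is at most $g(z)N$. Inside the ball, let $u$ be an atom farthest from $v$, at distance $t\sigma$. All atoms in the ball are within $2t\sigma$ of $u$. Admissibility at $u$ bounds their mass by $g(t)/g(2t)$.

2. Let $I=\int\psi(u,v)\,\mathrm d\mu(u)$. The Cauchy–Schwarz inequality and admissibility give $I^2\le\iint\psi\,\mathrm d\mu\,\mathrm d\mu\le I$. Thus $I\le1$, and the set $\{\psi(\cdot,v)>N^{-1/2}\}$ has mass at most $\sqrt N$. Its complement also has mass at most $\sqrt N$.

3. The ball of radius $2^j\sigma$ around $v$ is covered by $A^{j+1}$ sets of diameter at most $\sigma$. So the ball of radius $\sigma$ has mass at most $A/g(1)$. For $j\ge1$, the shell $2^{j-1}\sigma<\rho(\cdot,v)\le2^j\sigma$ has mass at most $A^{j+1}g(2^{j-1})/g(1)$. These bounds are summable by Assumption 3. ∎

### E.2. Stars

Let $\tau=2$ on $\mathcal S_1$ and $\tau=\sqrt2$ on $\mathcal S_2$.

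**Lemma 5.** *Let $q\in(1,\tau)$ and $\theta\in(0,1)$. Suppose that for infinitely many integers $M$ there is $z\le M^{o(1)}$ with*
$$g(qz)\le1/M\qquad\text{and}\qquad g(z)\ge M^{\theta-1}/2 .$$
*Then $D\ge D_0:=d\,[1+(H-1)\theta]$ on the corresponding space.*

*Proof.* Fix a tuning and a small $\zeta>0$. For a large $M$ as in the statement, let $K=\lceil M^{(D_0+2)/d}\rceil$. Then $KM^{-1/d}$ is of order $K^{(D_0+1)/(D_0+2)}$.

Suppose first that $\sigma>M^{-1/d}K^{-\zeta}$. Apply Proposition 1 to the origin and a point $i^{-1/d}\mathbf e_i$ whose norm is at most $M^{-1/d}K^{-\zeta}$ and of that order. The regret is $\Omega(K^{1-\zeta}M^{-1/d})$.

Suppose now that $\sigma\le M^{-1/d}K^{-\zeta}$. The number of points $i^{-1/d}\mathbf e_i$ with norm in $[qz\sigma/\tau,\,z\sigma]$ is of order $(z\sigma)^{-d}$, which exceeds $M$. Choose $M$ of them. Their mutual distances are at least $qz\sigma$.

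Consider the subspace formed by these points, the origin and the $H+2$ remote points. Mass $1/2$ on each chosen point is admissible for $1$, and mass $g(z)/2$ on each is admissible for $\psi(\cdot,0)$. No admissible measure has an atom heavier than $1$. So on this subspace,
$$N\asymp M,\qquad\Lambda\ge M^\theta/4 .$$
The quantity $\epsilon$ of Theorem 3 is therefore $\gtrsim M^{-1/d}$, and all hypotheses of that theorem hold for large $M$. Its MDP extends to the whole space, with the same state-independent rewards. The regret is $\Omega(KM^{-1/d})$.

Letting $\zeta\to0$ proves the lemma. ∎

When $g>0$, put $\ell=\log(1/g)$. The hypothesis of Lemma 5 then holds with $\theta=1-1/\omega$ whenever $\omega>1$ and
$$\ell(qz)\ge\omega\,\ell(z)\quad\text{for arbitrarily large }z.\tag{9}$$
Indeed, take $M=\lfloor1/g(qz)\rfloor$. Then $g(z)\ge(2M)^{-1/\omega}$, and $z\le M^{o(1)}$ by Assumption 3.

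### E.3. Proof of Corollary 1 and Remark 1

Suppose that $\Lambda=O(N^\theta)$ uniformly in $\sigma$, and let $D_0=d\,[1+(H-1)\theta]$. We have $N=O(\sigma^{-d})$, and we can take $z_K=K^{o(1)}$. Theorem 2 with $\sigma=K^{-1/(D_0+2)}$ then gives $D\le D_0$. It remains to identify $\theta$ in each case.

**(a)** For $g(z)=e^{-z^p/2}$, apply Lemma 4(1) with $g(z)=N^{-2^{-p}}$. This gives $\Lambda\le2N^{1-2^{-p}}$. Conversely, (9) holds with $\omega=q^p$, and we let $q\uparrow2$.

For compactly supported $g$, use $\Lambda\le N$. Conversely, there is a fixed $z$ with $g(z)>0=g(qz)$, so Lemma 5 applies for every $\theta<1$.

**(b)** The Gaussian kernel is positive semidefinite on a Hilbert space, and it remains so with separated actions. Lemma 4(2) gives $\theta=1/2$. Conversely, (9) holds with $\omega=q^2$, and we let $q\uparrow\sqrt2$.

**(c)** Compactly supported kernels are covered by (a), so assume $g>0$. Let $1<\omega<q^2$. If (9) failed, then $\ell(q^jz_0)\le\omega^j\ell(z_0)$ for some $z_0$ and all $j$. This contradicts $\ell(z)\ge z^2/2-O(1)$. Letting $\omega\uparrow q^2$ and then $q\uparrow2$ gives $\theta\uparrow3/4$.

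**(d)** Lemma 4(3) gives $\theta=0$.

**(e)** Suppose that $g>0$ and $\ell(2z)/\ell(z)\to1$. For every $\theta>0$, we then have $g(t)/g(2t)=O(g(t)^{-\theta})$. Lemma 4(1) with $g(z)=1/N$ gives $\Lambda=O(N^\theta)$, so $D\le d$.

Conversely, if $g$ vanishes somewhere, then $D=dH>d$ on $\mathcal S_1$ by (a). Otherwise, suppose that $\limsup\ell(2z)/\ell(z)>1$. Since
$$\frac{\ell(2z)}{\ell(z)}=\frac{\ell(2z)}{\ell(\sqrt2z)}\cdot\frac{\ell(\sqrt2z)}{\ell(z)},$$
condition (9) holds with $q=\sqrt2$ and some $\omega>1$. Hence $D>d$ on $\mathcal S_1$. ∎

For Remark 1, repeat the star construction of Lemma 5 with $M=\lfloor\sigma^{-d}K^{-\zeta}\rfloor$, $g(qz)=1/M$ and $\theta=1-q^{-2}$. When $d\ge1$ and $H\ge4$, we have $d(3H+1)/4>2d+1$. So for $q$ close to $2$ and $\zeta$ small, $N\Lambda^{H-1}\ge K$ for all large $K$. Theorem 3 then applies with $\epsilon=1$. ∎
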